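# Gaussian schemes in stochastic approximation with arbitrary clock and gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar linear stochastic approximation schemes driven by a Gaussian martingale, with a deterministic clock and a deterministic locally bounded gain. The jumps of the clock are unrestricted and the gain need not be regular. We show that the estimate and the cost each either converge, after centring or scaling, or obey an exact law of the iterated logarithm. In the second case a series test gives the upper limit under general deterministic normalizations. We find necessary and sufficient conditions for a strong law for the cost, when its mean is unbounded, and for its asymptotic normality, when its variance is unbounded. For the scheme of Le Breton (1994) we determine, in each of the three regimes, exactly which clocks preserve his limit law for the estimate.

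cost * Gaussian martingale * law of the iterated logarithm * quadratic functional * stochastic approximation * strong law

## 1. Introduction

The procedure of Robbins and Monro (1951) is judged by the error of its estimate and by the cost of its design. Both are well understood when the steps vary regularly; see Gaposhkin and Krasulina (1975), Lai and Robbins (1979) and Pelletier (1998). Le Breton (1994) treated discrete and continuous time together for linear Gaussian schemes, by means of a clock with small relative jumps. Lazrieva, Sharia and Toronjadze (2007) gave sufficient conditions for convergence and for asymptotic expansions in much wider semimartingale models. Here we keep the linear Gaussian model, remove every restriction on the jumps, and allow a general deterministic gain. A jump represents a batch of observations taken at one level, so this covers batches of arbitrary sizes.

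The *clock* $V$ is a deterministic càdlàg nondecreasing function with $V_0=0$ and $V_{t_0}>0$. The error process $m$ is càdlàg, starts from zero, and has independent centred Gaussian increments with $Em_t^2=\sigma^2V_t$, $\sigma>0$. One observes
$$dY_t=\beta(\theta-X_t)\,dV_t+dm_t,\qquad \beta\ne0,$$
and uses the scheme $d\theta_t=\gamma_t\,dY_t$, $X_t=\theta_{t-}$, started at time $t_0$ from a fixed real value. The *gain* $\gamma$ is deterministic, Borel, locally bounded on $[t_0,\infty)$, and not $dV$-almost everywhere zero on $(t_0,\infty)$. The error $Z_t=\theta_t-\theta$ and the cost $C_t$ satisfy
$$dZ_t=-\beta\gamma_tZ_{t-}\,dV_t+\gamma_t\,dm_t,\qquad C_t=\int_{t_0}^tZ_{s-}^2\,dV_s. \tag{1}$$

Put $\kappa=\sigma^2/\beta^2$ and $\delta_s=\Delta V_s/V_s$. Le Breton takes $\gamma_t=a/(\beta V_t)$ with $a>0$. He assumes that $V_\infty=\infty$, that $a\delta_s<1$ for $s>t_0$, and that
$$(\mathrm C_V)\qquad \sum_{s>t_0}\delta_s^2<\infty .$$
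His Theorems 1 and 2 say the following, where limits not marked $\mathscr L$ are almost sure (a.s.). If $a>\frac12$ and $g=a^2/(2a-1)$, then
$$V_t^{1/2}Z_t\xrightarrow{\mathscr L}\mathrm N(0,\kappa g),\qquad \limsup\frac{V_tZ_t^2}{2\log\log V_t}=\kappa g,\qquad \frac{C_t}{\log V_t}\to\kappa g. \tag{2}$$
If $a=\frac12$ and $W$ is a standard Wiener process, then
$$\Big(\frac{V_t}{\log V_t}\Big)^{1/2}Z_t\xrightarrow{\mathscr L}\mathrm N\Big(0,\frac\kappa4\Big),\quad \limsup\frac{V_tZ_t^2}{2\log V_t\,\log\log\log V_t}=\frac\kappa4,\quad \frac{C_t}{(\log V_t)^2}\xrightarrow{\mathscr L}\frac\kappa4\int_0^1W_s^2\,ds. \tag{3}$$
If $a<\frac12$, then $V_t^aZ_t$ and $V_t^{2a-1}C_t$ have finite limits a.s.

Our Theorems 1 and 2 give the exact almost sure behaviour of $Z$ and $C$ for every scheme (1). In particular, a single law of the iterated logarithm (LIL) for the centred cost covers Gaussian fluctuations, chi-square fluctuations and any alternation between them. Theorem 3 characterizes the strong law and the asymptotic normality of the cost. Theorem 4 returns to Le Breton's gain, with $V_\infty=\infty$. It shows that his limit law for the estimate holds

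- for every clock, when $a=1$;
- if and only if $\delta_t\to0$, when $a>\frac12$ and $a\neq1$;
- if and only if $\sum_{t_0<s\le t}\delta_s^2\log V_s=o(\log V_t)$, when $a=\frac12$;
- if and only if $(\mathrm C_V)$ holds, when $a<\frac12$.

The closest earlier work is the following. Up to signs and a time change, a standardized Gauss–Markov process consists of Ornstein–Uhlenbeck processes observed on subsets of the line. Theorem 1 is therefore a close relative of the LILs along arbitrary sequences of Qualls (1977) and Weber (1990), and of the criteria for Gaussian Markov sequences in Buldygin and Solntsev (1997). The idea of counting only the scales actually visited is taken from Weber.

Our main contribution concerns the cost. Quadratic strong laws for martingales whose relative jumps converge are due to Wei (1987) and Bercu (2004). Associated central limit theorems and LILs, under regular normalizations, are due to Chaabane and Maaouia (2000) and Chaabane and Kebaier (2008). Moldavskaya (2026) treats regularly weighted functionals of stationary Gaussian sequences with long memory. The martingale results allow non-Gaussian errors, which we do not. All these works assume some regularity of the weights or normalizations, whereas Theorems 2 and 3 assume none.

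Section 2 contains a series test for Gaussian chaos processes and the properties of (1) needed to apply it. The theorems and their proofs follow in Section 3.

## 2. Preliminaries and auxiliary results

Throughout, $\int_s^t$ is taken over $(s,t]$ and $\|\cdot\|$ is the norm of $L^2(P)$. We add to the probability space a standard normal variable $\zeta$ independent of $m$.

The *first chaos* is the closed span of $\zeta$ and the $m_t$. The *second chaos* is the closed span of the variables $G^2-EG^2$ with $G$ in the first chaos. We use two standard facts (Janson, 1997, Chapters 5 and 6). On each chaos all $L^p$ norms, $p<\infty$, are equivalent. Every element of the second chaos can be written as $\xi=\sum_i\nu_i(\zeta_i^2-1)$ with independent standard normal $\zeta_i$, and then $\|\xi\|^2=2\sum\nu_i^2$.

We put $\nu=\max|\nu_i|$ in the second chaos and $\nu=0$ in the first. For $x>0$ define
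$$\Lambda(z)=\log Ee^{z\xi},\qquad q(\xi,x)=\inf_{z>0}\frac{x+\Lambda(z)}z .$$
This is the inverse Cramér transform. Part (i) of the next lemma is well known (see e.g. Ahmadi-Javid, 2012), and the upper bound in (ii) is that of Laurent and Massart (2000). The point of (iii) is its uniformity in $\xi$.

**Lemma 1.** *Let $\xi,\xi'$ belong to the same chaos.*

(i) *We have $P(\xi>q(\xi,x))\le e^{-x}$, and $q(\xi,x)\le q(\xi,cx)\le c\,q(\xi,x)$ for $c\ge1$. Moreover $q$ is positively homogeneous in $\xi$, and $q(\xi+\xi',x)\le q(\xi,x)+q(\xi',x)$.*

(ii) *We have $\big|q(\xi,x)-\|\xi\|\sqrt{2x}\big|\le2\nu x$. For $x\ge1$, $\|\xi\|/5\le q(\xi,x)\le3x\|\xi\|$. If all $\nu_i\ge0$, then $q(\xi,x)\ge\max(\|\xi\|\sqrt{2x},\,2\nu x)$.*

(iii) *For each $\varepsilon\in(0,1)$ there is $x_0(\varepsilon)$ such that, for all $\xi\neq0$ and $x\ge x_0(\varepsilon)$,*
$$P\big(\xi>(1-\varepsilon)q(\xi,x)\big)\ge e^{-x}.$$

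**Proof.** Assertion (i) follows from Markov's inequality, from $\Lambda\ge0$, and from Hölder's inequality with $1/z=1/z_1+1/z_2$. In the first chaos $q=\|\xi\|\sqrt{2x}$, so (ii) and (iii) are immediate.

In the second chaos $\Lambda(z)=\frac12\sum[-\log(1-2z\nu_i)-2z\nu_i]$ as long as all $2z\nu_i<1$, and $\Lambda(z)=\infty$ otherwise. Hence
$$\frac{z^2\|\xi\|^2}{2(1+2z\nu)}\le\Lambda(z)\le\frac{z^2\|\xi\|^2}{2(1-2z\nu)},$$
the upper bound being valid for $2z\nu<1$. Optimizing in the variable $1/z\pm2\nu$ gives the first claim of (ii). Since $2\nu\le\sqrt2\|\xi\|$, the bound $3x\|\xi\|$ follows. The bound $\|\xi\|/5$ comes from the term $x/z$ if $z\|\xi\|\le1$, and from $\Lambda(z)/z$ otherwise. If all $\nu_i\ge0$, then $\Lambda(z)\ge z^2\|\xi\|^2/2$ and only $z<1/(2\nu)$ matters. This gives the last claim of (ii).

For (iii) we modify Cramér's change of measure. Put $\mu_i=2z\nu_i/(1-2z\nu_i)>-1$. The function
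$$z\Lambda'(z)-\Lambda(z)=\tfrac12\sum[\mu_i-\log(1+\mu_i)]$$
increases continuously from $0$ to $\infty$ on $\{z\ge0:\Lambda(z)<\infty\}$. Choose $z$ where it equals $x$. Then $q=q(\xi,x)=\Lambda'(z)=\sum\nu_i\mu_i$, a sum of nonnegative terms, and $zq\ge x$.

Fix $M\ge1$ such that $\mu\le(1+\varepsilon)[\mu-\log(1+\mu)]$ for $\mu>M$. Under $\tilde P$ let the $\zeta_i$ be independent, with law $\mathrm N(0,1+\mu_i)$ if $\mu_i\le M$ and law $\mathrm N(\sqrt{\mu_i},1)$ otherwise. Since $\sum\mu_i^2<\infty$, this law is equivalent to the original one. We have $\tilde E\xi=q$. Using $2z\nu_i(1+\mu_i)=\mu_i$, we get
$$\widetilde{\operatorname{Var}}\,\xi=\sum_{\mu_i\le M}2\nu_i^2(1+\mu_i)^2+\sum_{\mu_i>M}\nu_i^2(2+4\mu_i)\le\frac{(1+M)q}z\le\frac{(1+M)q^2}x .$$
Under $\tilde P$ the variable $\log(d\tilde P/dP)$ has mean at most $(1+\varepsilon)x$. Its variance is $\sum_{\mu_i\le M}\mu_i^2/2+\sum_{\mu_i>M}\mu_i\le c_Mx$, where $c_M$ depends only on $M$.

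By Chebyshev's inequality, once $x$ exceeds a bound depending only on $\varepsilon$, the event
$$\{\xi>(1-\varepsilon)q,\ \log(d\tilde P/dP)\le(1+2\varepsilon)x\}$$
has $\tilde P$-probability at least $\frac12$, and so has $P$-probability at least $e^{-(1+3\varepsilon)x}$. Apply this with $x/(1+3\varepsilon)$ in place of $x$ and use (i). This proves (iii) with the factor $(1-\varepsilon)/(1+3\varepsilon)$, which suffices. □

We can now prove the series test.

**Proposition 1.** *Let $T_0<T_1<\cdots$ tend to infinity and put $J_k=[T_k,T_{k+1})$. Let $(\xi_t,\,t\ge T_0)$ be a right-continuous process in one of the two chaoses, with $\|\xi_t\|=1$. Assume that the following hold for some constant $c_0$.*

(P1) *For all $k$ and $\eta\in(0,1]$, the set $\{\xi_t:t\in J_k\}$ contains an $\eta$-net for $\|\cdot\|$ with at most $c_0\eta^{-4}$ elements.*

(P2) *For all integers $p\ge1$, $k\ge2p$ and all $t\in J_k$, there is $\xi'$ in the same chaos which depends only on the increments of $m$ over $(T_{k-2p},t]$ and satisfies $\|\xi_t-\xi'\|\le c_0e^{-p/2}$.*

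*Then, for every positive deterministic function $f$, with $\inf\emptyset=\infty$,*
$$\limsup_{t\to\infty}\frac{\xi_t}{f_t}=\inf\Big\{c>0:\ \sum_k\sup_{t\in J_k}P(\xi_t>cf_t)<\infty\Big\}\quad a.s. \tag{4}$$
*If $f_t=q(\xi_t,\log k)$ on $J_k$ for $k\ge3$, this upper limit equals $1$.*

**Proof.** Write $q_t(x)=q(\xi_t,x)$, so that $q_t(x)\ge\frac15$ for $x\ge1$. Fix $\varepsilon\in(0,\frac13)$. We first show that, for all large $x$ and all $k$,
$$P\big(\xi_t>(1+\varepsilon)^2q_t(x)\text{ for some }t\in J_k\big)\le e^{-x}. \tag{5}$$

Take nets of radii $\eta_l=2^{-l}x^{-2}$, $l\ge0$, and let $\pi_l(t)$ be a point of the $l$th net nearest to $\xi_t$. Put $x'=(1+\varepsilon)x$. For each $l\ge1$ there are at most $c_0^2x^{16}2^{8l}$ differences $\pi_l(t)-\pi_{l-1}(t)$, each of norm at most $3\eta_l$. By Lemma 1, outside an event of probability $O(x^{16}e^{-x'})$, we have for all $t\in J_k$ and $l\ge1$
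$$\pi_0(t)\le q(\pi_0(t),x')\le(1+\varepsilon)\big(q_t(x)+3/x\big),\qquad \pi_l(t)-\pi_{l-1}(t)\le9\eta_l(x'+7l).$$
For each $t$, $\pi_l(t)\to\xi_t$ a.s. Summing gives $\xi_t\le(1+\varepsilon)q_t(x)+O(1/x)$ for all rational $t\in J_k$. The process is right-continuous pathwise, hence also in $L^2$, so $q_t(x)$ is right-continuous in $t$ by Lemma 1. The bound therefore extends to all of $J_k$, and (5) follows.

Now fix $c>0$ and put $p_k=\sup_{t\in J_k}P(\xi_t>cf_t)$.

Suppose that $\sum p_k<\infty$, and let $x_k=-\log(p_k+k^{-2})$. For large $k$, Lemma 1(iii) gives $cf_t\ge(1-\varepsilon)q_t(x_k)$ on $J_k$. By (5) and the Borel–Cantelli lemma, $\limsup\xi_t/f_t\le c(1+\varepsilon)^2/(1-\varepsilon)$ a.s.

Suppose that $\sum p_k=\infty$. Since
$$\sum_kp_k\le\sum_{x=1}^\infty e^{1-x}\,\#\{k:p_k>e^{-x}\},$$
there are arbitrarily large integers $x$ for which at least $e^{(1-\varepsilon)x}$ indices satisfy $p_k>e^{-x}$. For each such index, Lemma 1(i) provides $t_k\in J_k$ with $cf_{t_k}\le q_{t_k}(x)$. Put $x''=(1-2\varepsilon)x$. If $x$ is large, we can keep $N=\lceil xe^{x''}\rceil$ of these indices which are all at least $2x$ and pairwise more than $2x$ apart.

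Apply (P2) to the $\xi_{t_k}$ with $p=x$. The resulting variables $\xi_k'$ are nonzero and independent. By Lemma 1(iii), with probability at least $1-e^{-x}$, one of them exceeds $(1-\varepsilon)q(\xi'_k,x'')$. With probability at least $1-Ne^{-x}$, all the differences $\xi_k'-\xi_{t_k}$ are at most $3c_0xe^{-x/2}$. Also
$$q(\xi_k',x'')\ge(1-2\varepsilon)q_{t_k}(x)-3c_0xe^{-x/2}.$$
So, with probability tending to one along these values of $x$, some $t\ge T_{2x}$ satisfies $\xi_t\ge(1-3\varepsilon)q_t(x)\ge(1-3\varepsilon)cf_t$. Hence $\limsup\xi_t/f_t\ge(1-3\varepsilon)c$ a.s.

Let $\varepsilon\to0$ in both bounds. For $f_t=q_t(\log k)$, Lemma 1 gives $p_k\le k^{-c}$ if $c>1$, and $p_k\ge1/k$ for large $k$ if $c<1$. This proves the last assertion. In particular $\xi_t>0$ at arbitrarily large times, so (4) also holds when the infimum is zero. □

We return to the scheme. With $V^{\mathrm c}$ the continuous part of $V$, put
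$$\psi(s,t)=\exp\Big(-\beta\int_s^t\gamma\,dV^{\mathrm c}\Big)\prod_{s<u\le t}(1-\beta\gamma_u\Delta V_u).$$
This function may vanish or change sign. In all cases
$$Z_t=\psi(s,t)Z_s+\int_s^t\psi(u,t)\gamma_u\,dm_u,\qquad t_0\le s\le t. \tag{6}$$

Let $Z^*$ solve (1) from the random initial value $(\kappa/V_{t_0})^{1/2}\zeta$, and let $C^*$ be its cost. The variance of $Z_t^*$ is
$$v_t=\frac\kappa{V_{t_0}}\psi(t_0,t)^2+\sigma^2\int_{t_0}^t\psi(u,t)^2\gamma_u^2\,dV_u .$$
Both $v_t$ and $v_{t-}$ are positive, because the times with $\beta\gamma_u\Delta V_u=1$ are locally finite in number and each brings fresh noise. Put $U_t=Z_t^*/\sqrt{v_t}$. For $s\le t$,
$$\rho(s,t)=\rho(t,s)=EU_sU_t=\psi(s,t)\sqrt{v_s/v_t},$$
and $\rho(s,t)=\rho(s,u)\rho(u,t)$ for $s\le u\le t$.

All our results are expressed through three deterministic nondecreasing functions:
$$H_t=\sigma^2\int_{t_0}^t\frac{\gamma_s^2}{v_s}\,dV_s,\qquad A_t=\int_{t_0}^tv_{s-}\,dV_s,\qquad B_t=\Big(2\int_{t_0}^t\!\!\int_{t_0}^t\rho(s-,u-)^2\,dA_s\,dA_u\Big)^{1/2}. \tag{7}$$
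Here $A_t$ and $B_t^2$ are the mean and variance of $C_t^*$. The function $H$ measures how much the scheme has forgotten.

**Lemma 2.** (i) *We have $\Delta H\le1$ and, for $s\le t$,*
$$\rho(s,t)^2=1-\int_s^t\rho(u,t)^2\,dH_u=e^{-(H^{\mathrm c}_t-H^{\mathrm c}_s)}\prod_{s<u\le t}(1-\Delta H_u). \tag{8}$$
*In particular $1-(H_t-H_s)\le\rho(s,t)^2\le e^{-(H_t-H_s)}$.*

(ii) *If $H_\infty=\infty$, the total variation distance between the laws of $(Z_u)_{u\ge t}$ and $(Z^*_u)_{u\ge t}$ tends to zero as $t\to\infty$.*

**Proof.** We have $v_t\ge\sigma^2\gamma_t^2\Delta V_t$, so $\Delta H\le1$. Taking variances in (6) for $Z^*$ and dividing by $v_t$ gives the first equality in (8). This is a linear equation in the backward variable $s$, and its unique bounded solution is the stated product. Next,
$$Z_t/\sqrt{v_t}\ \text{ has law }\ \mathrm N\big(\rho(t_0,t)Z_{t_0}/\sqrt{v_{t_0}},\ 1-\rho(t_0,t)^2\big). \tag{9}$$
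If $H_\infty=\infty$, this law tends to $\mathrm N(0,1)$ in total variation. Both processes have the same transitions, so (ii) follows. □

Consequently, when $H_\infty=\infty$, we may replace $(Z,C)$ by $(Z^*,C^*)$ in any almost sure statement that does not depend on an initial segment of the path. We may do the same for limit laws of $(C_t-A_t)/f_t$ or $C_t/f_t$ with $f_t\to\infty$.

Let $K_t$ be the covariance operator on $L^2((t_0,t],dA)$ with kernel $\rho(s-,u-)$. Denote its eigenvalues by $\lambda_{i,t}\ge0$, and the largest one by $\lambda_t$. The Karhunen–Loève expansion gives
$$Q_t:=C_t^*-A_t=\int_{t_0}^t(U_{s-}^2-1)\,dA_s=\sum_i\lambda_{i,t}(\zeta_i^2-1),$$
where the $\zeta_i$ depend on $t$. Thus $A_t=\operatorname{tr}K_t$, $B_t^2=2\operatorname{tr}K_t^2$, and $2\lambda_t^2\le B_t^2\le2\lambda_tA_t\le 2A_t^2$. Squares of jointly Gaussian centred variables are nonnegatively correlated, so
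$$\|Q_t-Q_s\|^2\le B_t^2-B_s^2,\qquad s\le t. \tag{10}$$

When $H_\infty=\infty$ we set
$$S_0=t_0,\qquad S_{j}=\inf\{t:H_t\ge H_{S_{j-1}}+1\},\qquad w_j=A_{S_j}-A_{S_{j-1}}>0 .$$
When $H_\infty=B_\infty=\infty$ we also set
$$T_0=S_1,\qquad T_{k+1}=\inf\{t:H_t\ge H_{T_k}+1\text{ and }B_t\ge2B_{T_k}\},\qquad n_t=k\ \text{ on }[T_k,T_{k+1}).$$
The infima are attained by right-continuity, and both sequences tend to infinity.

**Lemma 3.** (i) *If $H_{s-}$ varies by at most $\frac12$ over an interval $I\subset(t_0,t]$, the compression of $K_t$ to $L^2(I,dA)$ has norm at least $\frac12\int_IdA$.*

(ii) *Let $H_\infty=\infty$. The compression of $K_{S_j}$ to $(S_{j-1},S_j]$ has norm at least $w_j/4$, and $\lambda_{S_j}\le7\max_{i\le j}w_i$.*

**Proof.** In (i) the compression has trace $\int_IdA$. By Lemma 2, the trace of its square is at least $\frac12(\int_IdA)^2$. Its norm is at least the ratio of the second trace to the first.

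The interval $(S_{j-1},S_j]$ splits into two intervals of the type in (i), which gives the first part of (ii). For $s\in(S_{i-1},S_i]$ and $u\in(S_{l-1},S_l]$ with $l>i$, we have $|\rho(s-,u-)|\le e^{-(l-i-1)/2}$. The second part now follows from Schur's bound $\lambda_t\le\sup_{s\le t}\int_{t_0}^t|\rho(s-,u-)|\,dA_u$. □

**Proposition 2.** *If $H_\infty=\infty$, the processes $\pm U_t$ satisfy* (P1) *and* (P2) *for the times $S_j$. If $H_\infty=B_\infty=\infty$, the processes $\pm Q_t/B_t$ satisfy them for the times $T_k$.*

**Proof.** For (P1) we may take $\eta\le\frac12$, and it suffices to cover the set by $O(\eta^{-4})$ balls of radius $O(\eta)$. A block on which $H$ increases by at most $1$ splits into at most $\eta^{-2}+1$ intervals $[S,S')$ on which $H$ increases by at most $\eta^2$. We call these intervals cells. Within a cell, $\rho^2\ge1-\eta^2$.

Consider first $U$. On a cell, $U_t$ is within $\sqrt2\eta$ of $U_S$ or of $-U_S$, which gives (P1). For (P2) take $R=S_{k-2p}$ and $\xi'=U_t-\rho(R,t)U_R$, and use (6) and Lemma 2.

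Now let $\xi_t=Q_t/B_t$. By monotonicity, either $B_t<2B_{T_k}$ on the whole of $J_k$, or $H_t<H_{T_k}+1$ on the whole of $J_k$.

In the first case, (10) gives $\|\xi_t-\xi_s\|^2\le4|B_t^2-B_s^2|/B_{T_k}^2$, so $O(\eta^{-2})$ balls suffice.

In the second case, let $t$ lie in a cell $[S,S')$. For $s\in(S,t]$,
$$\|U_{s-}^2-U_S^2\|^2=4\big(1-\rho(S,s-)^2\big)\le4\eta^2 .$$
Also $A_t-A_S\le B_t$, by (7) and $\rho^2\ge\frac12$. Therefore
$$\big\|Q_t-Q_S-(A_t-A_S)(U_S^2-1)\big\|\le2\eta B_t .$$
So on this cell the unit vectors $\xi_t$ lie within $2\eta$ of the span of $Q_S$ and $U_S^2-1$, however much $B$ grows. They are covered by $O(\eta^{-2})$ balls of radius $3\eta$. Summing over the cells proves (P1).

For (P2) put $R=T_{k-2p}$ and $S=T_{k-p}$. For $s\in(S,t]$ let $\varphi_s=\rho(S,s-)$. By (6),
$$U_{s-}=\rho(R,S)\varphi_sU_R+U_s',$$
where $U'$ depends only on the increments of $m$ over $(R,t]$. Define $\xi'=B_t^{-1}\int_S^t(U_s'^2-EU_s'^2)\,dA_s$ and $\Phi=\int_S^t\varphi^2\,dA$. Then
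$$Q_t-B_t\xi'=Q_S+\rho(R,S)^2\,\Phi\,(U_R^2-1)+2\rho(R,S)\,U_R\int_S^t\varphi_sU_s'\,dA_s .$$
The variable $G=\int_S^t\varphi_sU_{s-}\,dA_s$ satisfies $\Phi=EU_SG\le\|G\|\le(\lambda_t\Phi)^{1/2}$. Hence $\Phi\le\lambda_t$ and $\|G\|\le\lambda_t$. The last integral in the display is independent of $U_R$ and has norm at most $\|G\|$. Finally $\|Q_S\|\le2^{-p}B_t$, $\rho(R,S)^2\le e^{-p}$ and $\sqrt2\lambda_t\le B_t$. Together these give $\|\xi_t-\xi'\|\le4e^{-p/2}$. □

## 3. Main results

In Theorems 1–3 the clock and the gain are subject only to the assumptions stated before (1), and the initial value is arbitrary. We begin with the estimate.

**Theorem 1.** (i) *If $H_\infty<\infty$, then $Z_t^2/v_t\to\chi^2$ a.s., where $\chi$ is Gaussian with positive variance.*

(ii) *If $H_\infty=\infty$, then $Z_t/\sqrt{v_t}\xrightarrow{\mathscr L}\mathrm N(0,1)$ and*
$$\limsup_{t\to\infty}\frac{\pm Z_t}{\sqrt{2v_t\log H_t}}=1\quad a.s.$$
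*More generally, for every positive deterministic $f$,*
$$\limsup_{t\to\infty}\frac{\pm Z_t}{f_t}=\inf\Big\{c>0:\ \sum_j\ \sup_{S_j\le t<S_{j+1}}\exp\Big(-\frac{c^2f_t^2}{2v_t}\Big)<\infty\Big\}\quad a.s.$$

**Proof.** For (i), choose $t_1$ with $H_{t_1}>0$ and $H_\infty-H_{t_1}\le\frac12$. Then $\rho(t_1,t)^2$ decreases to a limit at least $\frac12$. By (6), $Z_t/\psi(t_1,t)$, $t\ge t_1$, is a Gaussian martingale with variance
$$\operatorname{Var}Z_{t_1}+v_{t_1}\big(\rho(t_1,t)^{-2}-1\big).$$
This is bounded, and $\operatorname{Var}Z_{t_1}>0$ by (9). So the martingale converges a.s. to a nondegenerate Gaussian variable. Since $\psi(t_1,t)^2/v_t=\rho(t_1,t)^2/v_{t_1}$, assertion (i) follows.

In (ii) the limit law comes from (9). For the rest, apply Propositions 1 and 2 and Lemma 2(ii). Here $q(\pm U_t,x)=\sqrt{2x}$, and $j\le H_t\le2j+1$ on $[S_j,S_{j+1})$. Replacing the Gaussian tail at $x$ by $e^{-x^2/2}$ does not change the infimum in (4). □

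Our main theorem describes the cost. Put
$$q_t^\pm(x)=q(\pm Q_t,x)=\inf_z\ z^{-1}\Big[x\mp zA_t-\tfrac12\log\det(I\mp2zK_t)\Big],$$
where $z$ ranges over $(0,1/(2\lambda_t))$ for the upper sign and over $(0,\infty)$ for the lower sign.

**Theorem 2.** (i) *If $B_\infty<\infty$, then $C_t-A_t$ converges a.s. to a finite limit.*

(ii) *If $H_\infty<\infty$ and $A_\infty=\infty$, then $C_t/A_t\to\chi^2$ a.s. This includes the case $H_\infty<\infty=B_\infty$.*

(iii) *If $H_\infty=B_\infty=\infty$, then*
$$\limsup_{t\to\infty}\frac{\pm(C_t-A_t)}{q_t^\pm(\log n_t)}=1\quad a.s. \tag{11}$$
*More generally, for every positive deterministic $f$ tending to infinity,*
$$\limsup_{t\to\infty}\frac{\pm(C_t-A_t)}{f_t}=\inf\Big\{c>0:\ \sum_k\ \sup_{T_k\le t<T_{k+1}}P(\pm Q_t>cf_t)<\infty\Big\}\quad a.s.$$
*The normalizations satisfy*
$$\big|q_t^\pm(x)-B_t\sqrt{2x}\big|\le2\lambda_tx,\qquad q_t^+(x)\ge\max\big(B_t\sqrt{2x},\,2\lambda_tx\big). \tag{12}$$

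**Proof.** Assertion (iii) follows from Propositions 1 and 2 and Lemma 1(ii). Lemma 2(ii) applies to (11) because $q_t^\pm(\log n_t)\ge B_t/5$ for large $t$. Assertion (ii) follows from Theorem 1(i) and the Toeplitz lemma, since $C_t=\int_{t_0}^t(Z_{s-}^2/v_{s-})\,dA_s$.

Let $B_\infty<\infty$. If $H_\infty<\infty$, Lemma 3(i) gives $A_t\le2\lambda_t+O(1)$. So $A_\infty<\infty$, and $C_\infty<\infty$ a.s. by Theorem 1(i). If $H_\infty=\infty$, it suffices to consider $Q$. By (10) and the equivalence of norms,
$$E(Q_t-Q_s)^4\le c\,(B_t^2-B_s^2)^2 .$$
Kolmogorov's criterion shows that, over rational $t$, $Q_t$ is a.s. a uniformly continuous function of the bounded variable $B_t^2$. By right-continuity, $Q_t$ converges a.s. □

Next we decide when the cost obeys the two classical limit theorems. The series condition below has the form of the criterion of Prokhorov (1959) for independent summands.

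**Theorem 3.** (i) *Let $A_\infty=\infty$. The following are equivalent.*

(a) *$C_t/f_t\to1$ a.s. for some deterministic $f$ tending to infinity.*

(b) *$C_t/A_t\to1$ a.s.*

(c) *$H_\infty=\infty$, and $\sum_j\exp(-\varepsilon A_{S_j}/w_j)<\infty$ for every $\varepsilon>0$.*

(ii) *Let $B_\infty=\infty$. Then $(C_t-A_t)/B_t\xrightarrow{\mathscr L}\mathrm N(0,1)$ if and only if $\lambda_t/B_t\to0$.*

**Proof.** Suppose first that $H_\infty<\infty$. Then (a)–(c) all fail, by Theorem 2(ii). In (ii) we have $A_t\le2\lambda_t+O(1)$, so $A_t$, $B_t$ and $\lambda_t$ are of the same order. Hence $(C_t-A_t)/B_t$ is bounded below for large $t$, and both conditions fail. From now on $H_\infty=\infty$, and we work with $C^*$. Write $\alpha_j=A_{S_j}$.

Clearly (b) implies (a). Conversely, $C_t^*/A_t$ has mean $1$ and second moment at most $3$. Under (a), any subsequential limit of $f_t/A_t$ is a limit in probability of $C_t^*/A_t$. By uniform integrability it equals $1$. So (b) holds.

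Assume (c) and fix $\varepsilon\in(0,1)$. Since $w_j/\alpha_j\to0$, the first index $j_n$ with $\alpha_{j_n}\ge(1+\varepsilon)^n$ satisfies $\alpha_{j_n}\sim(1+\varepsilon)^n$. Lemma 1 and $B_t^2\le2\lambda_tA_t$ give
$$P(|Q_t|>\varepsilon A_t)\le2\exp\big(-\varepsilon^2A_t/(16\lambda_t)\big).$$
By Lemma 3(ii), with $\varepsilon'=\varepsilon^2/112$,
$$\sum_nP\big(|Q_{S_{j_n}}|>\varepsilon\alpha_{j_n}\big)\le2\sum_i\ \sum_{n:\,j_n\ge i}\exp(-\varepsilon'\alpha_{j_n}/w_i).$$
In the inner sum the $\alpha_{j_n}$ grow geometrically and are at least $\alpha_i\ge w_i$. That sum is therefore at most $c\exp(-\varepsilon''\alpha_i/w_i)$, with $c,\varepsilon''>0$ independent of $i$. By (c) the double series converges. The Borel–Cantelli lemma and the monotonicity of $C^*$ and $A$ place all limit points of $C_t^*/A_t$ in $[(1-\varepsilon)/(1+\varepsilon),(1+\varepsilon)^2]$ a.s. This proves (b).

Assume (b). Then $(Q_{S_j}-Q_{S_{j-1}})/\alpha_j\to0$ a.s. By Lemma 3(ii) there is a unit vector $h$ in $L^2((S_{j-1},S_j],dA)$ such that $G_j=\int h_sU_{s-}\,dA_s$ has variance at least $w_j/4$. The Cauchy–Schwarz inequality gives
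$$Q_{S_j}-Q_{S_{j-1}}\ge G_j^2-w_j .$$
The squared correlation of $G_j$ with $U_{S_{j-2}}$ is at most $\rho(S_{j-2},S_{j-1})^2\le e^{-1}$. So, given the path of $Z^*$ up to $S_{j-2}$, the variable $G_j$ is Gaussian with variance at least $w_j/8$. Shifting a centred Gaussian variable can only increase the tails of its modulus. Hence the conditional probability that $G_j^2>w_j+\varepsilon\alpha_j$ is at least
$$P(\zeta^2>8+8\varepsilon\alpha_j/w_j)\ge c\exp(-8\varepsilon\alpha_j/w_j).$$
If these bounds had an infinite sum, the sum over even $j$ or over odd $j$ would be infinite. Lévy's conditional Borel–Cantelli lemma would then give $Q_{S_j}-Q_{S_{j-1}}>\varepsilon\alpha_j$ infinitely often, a contradiction. So (c) holds.

For $Q_t$, assertion (ii) is the classical criterion for Gaussian quadratic forms. Sufficiency follows from Lyapunov's theorem. Conversely, convergence in law within a chaos entails convergence of moments. The fourth cumulant $48\sum_i\lambda_{i,t}^4/B_t^4$ then tends to zero, and so does $\lambda_t/B_t$. □

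Finally we return to Le Breton's scheme. Put
$$L_t=\int_{t_0}^t\frac{dV_s}{V_s},\qquad \ell_t=\int_{t_0}^t\frac{dV_s}{V_{s-}},\qquad \Gamma_t=\ell_t-L_t=\sum_{t_0<s\le t}\frac{\delta_s^2}{1-\delta_s}.$$

**Theorem 4.** *Let $V_\infty=\infty$ and $\gamma_t=a/(\beta V_t)$ with $a>0$.*

(i) *Let $a=1$. For every clock, $V_t^{1/2}Z_t\xrightarrow{\mathscr L}\mathrm N(0,\kappa)$ and $\limsup V_tZ_t^2/(2\log L_t)=\kappa$ a.s. Moreover $C_t/\ell_t\to\kappa$ a.s. if and only if*
$$\sum_{s:\,\Delta\ell_s>1}\exp(-\varepsilon\ell_s/\Delta\ell_s)<\infty\quad\text{for every }\varepsilon>0. \tag{13}$$

(ii) *Let $a>\frac12$. If $\delta_t\to0$, all three assertions in* (2) *hold. In addition, $A_t=\kappa g\log V_t+O(1+\Gamma_t)$ and, with $\tau=2\kappa g/\sqrt{2a-1}$,*
$$\frac{C_t-A_t}{\sqrt{\log V_t}}\xrightarrow{\mathscr L}\mathrm N(0,\tau^2),\qquad \limsup_{t\to\infty}\frac{\pm(C_t-A_t)}{\sqrt{2\log V_t\,\log\log\log V_t}}=\tau\quad a.s.$$
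*Conversely, if $a\neq1$, the first assertion in* (2) *implies $\delta_t\to0$.*

(iii) *Let $a=\frac12$. The first assertion in* (3) *holds if and only if*
$$\sum_{t_0<s\le t}\delta_s^2\log V_s=o(\log V_t). \tag{14}$$
*In that case all of* (3) *holds, and*
$$\limsup_{t\to\infty}\frac{C_t}{(\log V_t)^2\log\log\log V_t}=\frac{2\kappa}{\pi^2}\quad a.s.$$

(iv) *Let $a<\frac12$. For every clock, $H_\infty<\infty$. If $(\mathrm C_V)$ fails, then $V_t^a|Z_t|$ and $V_t^{2a-1}C_t$ tend to infinity a.s. Thus $(\mathrm C_V)$ is necessary for each of Le Breton's conclusions in this regime.*

**Proof.** Comparing jumps gives $L_t\le\log(V_t/V_{t_0})\le L_t+\Gamma_t$. Hence $L_\infty=\infty$, since otherwise $\Gamma_\infty$ and $V_\infty$ would be finite too.

Put $y_t=V_tv_t/\kappa$, so that $y_{t_0}=1$. At a jump,
$$y_s=\frac{(1-a\delta_s)^2}{1-\delta_s}\,y_{s-}+a^2\delta_s .$$
Combining this with the continuous part, and using (7), we obtain
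$$dy=[a^2+(1-2a)y_-]\,dL+(1-a)^2y_-\,d\Gamma,\qquad dH=\frac{a^2}{y}\,dL,\qquad dA=\kappa y_-\,d\ell. \tag{15}$$
By (9), $\operatorname{Var}Z_t/v_t$ tends to a positive limit, which is $1$ when $H_\infty=\infty$.

(i) Here $y\equiv1$, $H=L$ and $A=\kappa\ell$, so Theorem 1 gives the first two claims.

On $(S_{j-1},S_j]$ the function $L$ increases by between $1$ and $2$. This interval therefore contains at most three jumps with $\Delta\ell>1$, and the rest of it contributes at most $4$ to $\ell$. Since $A_{S_j}\ge\kappa j$, the intervals without such jumps give a convergent series in Theorem 3(c). In any other interval, each such jump $s$ satisfies $A_{S_j}/w_j\le1+\ell_s/\Delta\ell_s$, and the largest one satisfies $A_{S_j}/w_j\ge\ell_s/(7\Delta\ell_s)$. Hence (c) is equivalent to (13).

(ii) Let $\delta_t\to0$, and put $e_t=(1-a)^2\delta_t/(1-\delta_t)$. By (15),
$$d(y-g)=-(2a-1-e)(y_--g)\,dL+ge\,dL .$$
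Since $e\to0$, $\Delta L\to0$ and $L_\infty=\infty$, variation of constants and the Toeplitz lemma give $y\to g$. Also $\Gamma=o(L)$, so $L\sim\log V$ and $H\sim(2a-1)\log V$. Theorem 1 yields the first two assertions of (2).

Integrating the first equation of (15) gives $\int_{t_0}^ty_-\,dL=gL_t+O(1+\Gamma_t)$. The expansion of $A_t$ follows.

Next, $\Delta H\to0$, $\Delta A\to0$, and the density $dA/dH$ is bounded and tends to $D=\kappa g/(2a-1)$. By (8), the measure $\rho(u,s-)^2\,dH_u$ on $(t_0,s)$ has total mass tending to $1$ as $s\to\infty$, while its mass on any fixed bounded interval tends to $0$. Since $\rho(u-,s-)^2=(1-\Delta H_u)\rho(u,s-)^2$, we get
$$\int_{(t_0,s)}\rho(u-,s-)^2\,dA_u\to D .$$
The diagonal contributes $o(A_t)$ to the double integral in (7). Thus $B_t^2\sim4DA_t\sim\tau^2\log V_t$.

The $w_j$ are bounded, so $\lambda_t$ is bounded by Lemma 3. Since $B^2/H$ has a positive limit and $B_t/B_{t-}\to1$, we have $B_{T_{k+1}}/B_{T_k}\to2$. Hence $\log n_t\sim\log\log\log V_t$. Theorem 3(ii), together with (11) and (12), gives the two laws for $C_t-A_t$. The second of these implies the third assertion of (2).

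Conversely, assume the first assertion of (2). Convergence in law of Gaussian variables implies convergence of their variances, so $y$ is bounded. Then $H_\infty=\infty$ by (15), and therefore $y\to g$. Now
$$\Delta y_s=-(2a-1)(y_{s-}-g)\delta_s+(1-a)^2y_{s-}\frac{\delta_s^2}{1-\delta_s}$$
tends to zero. If $a\ne1$, this forces $\delta_s\to0$.

(iii) Here (15) reads
$$4y_t=4+L_t+\int_{t_0}^ty_{s-}\,d\Gamma_s, \tag{16}$$
so $y\to\infty$.

Assume the first assertion of (3). Then $y=O(\log V)$. By (16), $\Gamma=o(\log V)$, so $L\sim\log V$ and $y=O(L)$. It follows that $H_\infty=\infty$, and hence $4y\sim\log V$. The integral in (16) is therefore $o(\log V_t)$. Since $y\ge1$, the jump formula gives $y_s\le2y_{s-}/(1-\delta_s)$. Thus $\sum_{t_0<s\le t}\delta_s^2y_s=o(\log V_t)$, which is (14).

Conversely, assume (14). Its last term shows that $\delta_t\to0$. Hence $\int_{t_0}^t(1+\log^+V)\,d\Gamma=o(\log V_t)$ and $L\sim\log V$. Put $M_t=\sup_{t_0\le s\le t}y_s/(1+\log^+V_s)$. The integral in (16) is at most $M_t\cdot o(\log V_t)$. This shows first that $M$ is bounded, and then that $4y\sim L$. By (15),
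$$dH=(1+o(1))\,\frac{dL}L,\qquad dA=(1+o(1))\,\frac\kappa4L\,dL .$$
So $H\sim\log\log V$, and Theorem 1 gives the first two assertions of (3).

In this case $\rho>0$. By (8), $\rho(s,u)^2=(L_s/L_u)^{1+o(1)}$ as $s\to\infty$, uniformly in $u\ge s$. Use the variable $x=L_s/L_t$. The image of $dA/L_t^2$ converges weakly to $\frac\kappa4x\,dx$ on $[0,1]$. The kernel of $K_t$ is bounded by $1$ and converges to $(x\wedge x')/\sqrt{xx'}$, uniformly when $x,x'$ stay away from $0$. Writing traces as cyclic integrals of the kernel, we obtain for each integer $p\ge1$
$$\operatorname{tr}\,(K_t/L_t^2)^p\to(\kappa/4)^p\operatorname{tr}\mathcal K^p,$$
where $\mathcal K$ is the covariance operator of $W$ on $[0,1]$.

These traces determine the cumulants of $C_t^*/L_t^2$, so the method of moments gives the third assertion of (3). The largest eigenvalue of $\mathcal K$ is $4/\pi^2$, and
$$\operatorname{tr}K_t^{p+1}/\operatorname{tr}K_t^p\le\lambda_t\le(\operatorname{tr}K_t^p)^{1/p}.$$
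Letting $t$ and then $p$ tend to infinity gives $\lambda_t\sim\kappa L_t^2/\pi^2$. Likewise $A_t/L_t^2$ and $B_t/L_t^2$ have positive limits.

At late times, a unit increase of $H$ multiplies $B$ by $e^2+o(1)>2$. Hence $n_t\sim H_t$. By (12), $q_t^+(\log n_t)\sim2\lambda_t\log n_t$, and (11) gives the stated upper limit.

(iv) By (15), $dy\ge(1-2a)y_-\,dL$. Since $\Delta L\le1$, we get $y\ge e^{cL}$ for some $c>0$, and so $H_\infty<\infty$. As $\psi$ does not vanish, $\rho(t_0,t)$ has a positive limit. By Theorem 1(i), $|Z_t|/\psi(t_0,t)$ has an a.s. positive finite limit. Now
$$\log\big[(V_t/V_{t_0})^a\psi(t_0,t)\big]=\sum_{t_0<s\le t}\big[\log(1-a\delta_s)-a\log(1-\delta_s)\big]\ge\frac{a(1-a)}2\sum_{t_0<s\le t}\delta_s^2 .$$
If $(\mathrm C_V)$ fails, it follows that $V_t^a|Z_t|\to\infty$ a.s. The claim for the cost then follows from
$$\int_s^tV_{u-}^{-2a}\,dV_u\ge\frac{V_t^{1-2a}-V_s^{1-2a}}{1-2a}.\qquad\square$$

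**Remark.** (a) Condition $(\mathrm C_V)$ implies (14) by Kronecker's lemma, and (14) implies $\delta_t\to0$. Neither implication can be reversed. For clocks that move only at the integers, $\delta_n=(n\log n)^{-1/2}$ satisfies (14) but not $(\mathrm C_V)$, while $\delta_n=n^{-1/2}$ violates (14).

(b) Under $(\mathrm C_V)$ one may replace $A_t$ by $\kappa g\log V_t$ in the two laws of Theorem 4(ii). Parts (ii) and (iii) thus sharpen Le Breton's results on the cost even under his own hypothesis. When $V_t=t$, the constant in (iii) agrees with the one given by the law of Strassen (1964).

(c) Large batches change the normalizations themselves. Take $a=1$ and $V_t=\exp(e^n)$ on $[n,n+1)$, $n\ge1$. Then $L_n\sim n$, so $\log\log\log V_t$ replaces $\log\log V_t$ in the LIL for the estimate. By Theorems 3 and 4(i), the cost satisfies no strong law. Here $\lambda_n\sim A_n\sim\kappa V_n/V_{n-1}$, and Theorem 2 gives $\limsup C_n/(A_n\log n)=2$ a.s.
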